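# An Extended Spectral Conjugate Gradient Method with Memory: Exact Ranges of the Coefficients for Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study spectral conjugate gradient methods whose direction combines the current gradient with the last $m$ directions and the last $m$ gradients, subject to $g_k^Td_k=-\|g_k\|^2$. The coefficients of the old directions, divided by the corresponding Fletcher–Reeves ratios, are picked freely from a set $\mathcal R\subset\mathbb R^m$. Those of the old gradients, scaled in the same way, only have to be bounded. We characterize the sets $\mathcal R$ that guarantee $\liminf\|g_k\|=0$ in all dimensions, for all functions that are bounded below and have a Lipschitz gradient. The steps are found by Armijo backtracking, with first trial steps in a fixed interval. Every other set fails, in some dimension, on a $C^2$ function with bounded level sets. For a single coefficient vector, the criterion is $\sum_j r_j\cos j\omega\le1$ for all $\omega$. If the Armijo test has an additional quadratic term, the exact criterion for a single vector becomes Dahlquist's root condition. The convergence theorem of Hu and Wan is the case $m=1$, $\mathcal R=[-1,1]$, without old gradients.

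**Keywords:** Unconstrained optimization; spectral conjugate gradient method; memory gradient method; Armijo line search; global convergence.

**AMS Subject Classification:** 90C30, 65K05.

## 1 Introduction

We are concerned with the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ has a continuous gradient $g$. A line search method generates $x_{k+1}=x_k+\alpha_kd_k$. We write $g_k=g(x_k)$, and by global convergence we mean

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{2}$$

For directions that remember one step, the theory is well developed. Al-Baali [1] proved (2) for the Fletcher–Reeves method with a strong Wolfe search. Gilbert and Nocedal [2] admitted every coefficient bounded in modulus by the Fletcher–Reeves one. Refinements, sharpness results and a recent extension to vector problems are in [3–6]. Zhang, Zhou and Li [7] used a spectral coefficient to obtain descent independently of the line search. Hu and Wan [8] then proved (2), for Armijo steps, a bounded level set and a Lipschitz gradient, whenever

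$$d_k=-\theta_kg_k+\beta_kd_{k-1},\qquad g_k^Td_k=-\|g_k\|^2,\qquad |\beta_k|\le\frac{\|g_k\|^2}{\|g_{k-1}\|^2}. \tag{3}$$

The algorithm in [8] allows several earlier directions and gradients, but its theorem covers only (3). Remark 1 of [8] leaves open which conditions the coefficients of a general linear combination should satisfy.

Methods with a longer memory go back to Cragg and Levy [9]. Narushima and Yabe [10] proved convergence of a memory gradient method under Wolfe steps; see [11] for a recent use of such methods and [12] for a general three-term family. These works give sufficient conditions for particular constructions. We know of no earlier necessary and sufficient description of the admissible ranges when two or more directions are remembered.

We give such a description for every fixed memory length $m$. Write the coefficient of $d_{k-j}$ as $r_{k,j}\|g_k\|^2/\|g_{k-j}\|^2$, and let $f$ be bounded below with a Lipschitz gradient.

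- Under Armijo steps, free choice of $(r_{k,1},\dots,r_{k,m})$ from a set $\mathcal R$ guarantees (2) in all dimensions if and only if $\mathcal R$ is *stable*. This property involves neither $f$ nor the line search. Old gradients may be added with arbitrary bounded scaled coefficients (Theorem 1).
- A single vector is stable exactly when $\sum_jr_j\cos j\omega\le1$ for all $\omega$ (Theorem 2). The direct analogue of (3) would be $\sum_j|r_j|\le1$, whereas the exact criterion allows $\sum_j|r_j|=m$. For $m=2$ it allows $\sqrt2$ times the Fletcher–Reeves coefficient on $d_{k-1}$.
- Under the line search of [7], a single vector is admissible exactly when it satisfies the root condition (Theorem 3).

Several ideas are borrowed. Counterexamples with asymptotically cyclic iterates are due to Powell [13]. The root condition and the cosine inequality come from Dahlquist's stability theory of multistep formulas [14,15], and our use of the Fejér–Riesz theorem follows [16]. Replacing a nonlinearity by a quadratic inequality, and superposing shifted signals, are techniques of robust control [17,18].

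Section 2 describes the method, and Section 3 proves the main theorem. Section 4 computes explicit ranges and discusses earlier methods. Section 5 concludes.

## 2 Generic Framework of the Method with Memory

Fix $m\ge1$. In formulas for the algorithm, terms with a negative index are omitted. We use the directions

$$d_k=-\theta_kg_k+\sum_{j=1}^m\frac{\|g_k\|^2}{\|g_{k-j}\|^2}\,\big(r_{k,j}d_{k-j}+q_{k,j}g_{k-j}\big), \tag{4}$$

where $\theta_k$ is the unique number for which $g_k^Td_k=-\|g_k\|^2$. In particular $d_0=-g_0$. Every linear combination of these vectors that satisfies this identity can be written as (4). We put $\mathbf r_k=(r_{k,1},\dots,r_{k,m})$.

**Algorithm 1.**

*Step 0.* Take $x_0\in\mathbb R^n$ and set $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise select the coefficients and form $d_k$ by (4).

*Step 2.* Select a step length $\alpha_k>0$.

*Step 3.* Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 1.

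Only infinite runs need to be considered. Define

$$u_k=\frac{d_k}{\|g_k\|^2},\qquad w_k=\frac{g_k}{\|g_k\|^2},\qquad P_k=I-\frac{g_kg_k^T}{\|g_k\|^2}.$$

Then (4) is equivalent to

$$u_k=-w_k+P_k\sum_{j=1}^m\big(r_{k,j}u_{k-j}+q_{k,j}w_{k-j}\big). \tag{5}$$

**Remark 1.** Suppose that all $q_{k,j}$ vanish, and put $z_k=\sum_jr_{k,j}u_{k-j}$. Then (5) says exactly that $g_k^Tu_k=-1$ and that $u_k-z_k$ is a multiple of $g_k$. Hence, if the vectors $u_k$ are prescribed and $u_k^T(u_k-z_k)\ne0$, then (5) holds with

$$g_k=-\frac{u_k-z_k}{u_k^T(u_k-z_k)}. \tag{6}$$

Given coefficients $\mathbf r_k$ and a sequence $y=(y_k)$ in a Euclidean space, let

$$\phi_k(y)=y_k^T\Big(y_k-\sum_{j=1}^mr_{k,j}y_{k-j}\Big).$$

This quantity vanishes whenever $y_k$ is an orthogonal projection of $\sum_jr_{k,j}y_{k-j}$.

**Definition 1.** A nonempty set $\mathcal R\subset\mathbb R^m$ is *stable* if there is a constant $M$ with the following property. In every dimension, for every $K\ge0$ and all $\mathbf r_1,\dots,\mathbf r_K\in\mathcal R$, the conditions

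$$y_k=0\quad(k<0),\qquad \phi_k(y)\le0\quad(1\le k\le K) \tag{7}$$

imply $\|y_K\|\le M\|y_0\|$.

Every $\mathbf r=(r_1,\dots,r_m)$ in a stable set has $|r_j|\le M$. To see this, take $y_0=1$, $y_j=r_j$, and all other terms zero.

## 3 Global Convergence

We make one assumption on the problem and one on the algorithm.

**Assumption 1.** The function $f$ is bounded below, and $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in $\Omega=\{x: f(x)\le f(x_0)\}$.

**Assumption 2.**

(1) For all $k$ and $j$, we have $\mathbf r_k\in\mathcal R$ and $|q_{k,j}|\le Q$, where $Q$ is any constant.

(2) For some $\delta\in(0,1)$ and some $c_k>0$ with $\sum_kc_k=\infty$,

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{8}$$

$$\alpha_k\ge c_k\min\{1,\|g_k\|^2/\|d_k\|^2\}. \tag{9}$$

**Remark 2.** Fix $\rho\in(0,1)$. By *backtracking* we mean accepting the first of the steps $\bar\alpha_k,\rho\bar\alpha_k,\rho^2\bar\alpha_k,\dots$ that passes the test, where the first trial step $\bar\alpha_k\in[\rho,1]$ is arbitrary. Consider the test

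$$f(x_k+\alpha d_k)\le f(x_k)+\delta\alpha g_k^Td_k-\gamma\alpha^2\|d_k\|^2. \tag{10}$$

It is the Armijo test for $\gamma=0$ and the test of [7] for $\gamma>0$. Under Assumption 1 there is a first $\hat\alpha>0$ at which (10) is an equality, and the segment up to that point lies in $\Omega$. The Lipschitz condition gives

$$\hat\alpha\ge\frac{(1-\delta)\|g_k\|^2}{(L/2+\gamma)\|d_k\|^2}.$$

Since $\alpha_k\ge\rho\min\{1,\hat\alpha\}$, backtracking satisfies Assumption 2(2) with a constant $c_k$.

Three lemmas precede the main theorem. We write

$$s_k=x_{k+1}-x_k,\qquad \Delta_k=f(x_k)-f(x_{k+1}),\qquad \sigma_k=\sum_{j=1}^m\|s_{k-j}\|.$$

**Lemma 1.** *Let Assumptions 1 and 2 hold with $\mathcal R$ stable, and put $C=m^2M(M+Q)L/\delta$. If $\|g_i\|\ge\varepsilon>0$ for all $i\le k$, then*

$$\|u_k\|\le\varepsilon^{-1}\exp\big(C\varepsilon^{-2}(f(x_0)-f(x_k))\big).$$

**Proof.** All indices in this proof are at most $k$. Put $v_l=P_lu_l=u_l+w_l$. Then $v_0=0$, and (5) gives

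$$v_l=P_l\sum_jr_{l,j}v_{l-j}+p_l,\qquad p_l=\sum_j(q_{l,j}-r_{l,j})P_lw_{l-j}. \tag{11}$$

Since $P_lg_{l-j}=P_l(g_{l-j}-g_l)$, we have

$$\|p_l\|\le m(M+Q)L\varepsilon^{-2}\sigma_l. \tag{12}$$

For $i\ge1$, let $y^{(i)}$ vanish before index $i$, equal $p_i$ at index $i$, and satisfy $y^{(i)}_l=P_l\sum_jr_{l,j}y^{(i)}_{l-j}$ for $l>i$. Then $\phi_l(y^{(i)})=0$ for $l>i$, so stability gives $\|y_l^{(i)}\|\le M\|p_i\|$. By linearity, $v_l=\sum_{i=1}^ly_l^{(i)}$. Therefore

$$\|v_l\|\le\delta C\varepsilon^{-2}\sum_{i<l}\|s_i\|.$$

By (8),

$$\|s_i\|=\alpha_i\|g_i\|^2\|u_i\|\le\Delta_i\|u_i\|/\delta. \tag{13}$$

Thus $\|u_l\|\le\varepsilon^{-1}+C\varepsilon^{-2}\sum_{i<l}\Delta_i\|u_i\|$. Induction yields $\|u_k\|\le\varepsilon^{-1}\prod_{i<k}(1+C\varepsilon^{-2}\Delta_i)$, which implies the claim. ∎

For the converse, we first show that any instability, however slow, can be turned into periodic exponential growth. An *expanding cycle* for $\mathcal R$ consists of an integer $N\ge1$, a number $\lambda>1$, coefficients $\mathbf r_k\in\mathcal R$ and vectors $Y_k$ in a Euclidean space such that

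$$\mathbf r_{k+N}=\mathbf r_k,\qquad Y_{k+N}=-\lambda^NY_k,\qquad \phi_k(Y)<0\qquad(k\in\mathbb Z). \tag{14}$$

**Lemma 2.** *Every nonempty set $\mathcal R$ that is not stable has an expanding cycle.*

**Proof.** Let $S$ be the set of indices $j$ such that $r_j\ne0$ for some $\mathbf r\in\mathcal R$. It is nonempty, because $\{0\}$ is stable. Assume first that $\gcd S=1$.

*Choice of the coefficients.* For each $j\in S$, fix $\mathbf r^{(j)}\in\mathcal R$ with $r^{(j)}_j\ne0$. Let $\Sigma$ be the set of nonnegative integer combinations of elements of $S$. Fix an integer $h\ge0$ such that $\Sigma$ contains every integer greater than $h$, and put

$$\kappa=\Big(\min\Big\{1,\ \min_{j\in S}\big(r_j^{(j)}\big)^2/4\Big\}\Big)^{h+m}.$$

By instability, there are data satisfying (7) with $\|y_0\|=1$ and $\kappa\|y_K\|^2/4\ge9$. If some $\mathbf r_k$ is zero, then $y_k=0$, and we may replace $\mathbf r_k$ by a nonzero element of $\mathcal R$.

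Let $N=K+h+m$. For $1\le i\le h+m$, define $\mathbf r_{K+i}$ as follows. If $i\in\Sigma$, choose $j\in S$ with $i-j\in\Sigma$ and take $\mathbf r^{(j)}$. Otherwise take any nonzero element of $\mathcal R$. Extend the coefficients to $\mathbb Z$ with period $N$. All of them are nonzero.

*A cone of sequences.* Let $\mathcal C$ be the set of all sequences $(\phi_k(\tilde y))_{k\in\mathbb Z}$, where $\tilde y$ is finitely supported with values in any Euclidean space. Scaling and orthogonal direct sums show that $\mathcal C$ is a convex cone. It contains each unit sequence $\mathbf 1_k$.

Say that *$a$ reaches $b$ with gain $t>0$* if $\mathbf 1_a-t\mathbf 1_b\in\mathcal C$. Gains can be lowered, and they multiply along chains. We use two kinds of links.

- If $r_{k,j}\neq0$, then $k-j$ reaches $k$ with gain $r_{k,j}^2/4$. Take the scalar sequence whose only nonzero terms are $\tilde y_{k-j}=1$ and $\tilde y_k=r_{k,j}/2$.
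- The index $0$ reaches $K$ with gain $\|y_K\|^2/4$. Take $y_0,\dots,y_{K-1},y_K/2$, extended by zeros. This sequence has $\phi_0=1$, $\phi_K\le-\|y_K\|^2/4$, and $\phi_k\le0$ otherwise. Now add suitable nonnegative multiples of unit sequences.

By the choice of the coefficients, each $b\in\{N-m+1,\dots,N\}$ is joined to $K$ by at most $h+m$ links of the first kind, with total gain at least $\kappa$. Hence $0$ reaches each such $b$ with gain $9$. Since every $\mathbf r_b$ is nonzero, induction shows that $0$ reaches every $b>N$ with some gain $t_b>0$. Consequently

$$\Phi=\mathbf 1_0-9\cdot\mathbf 1_N+\frac1N\sum_{b=N+1}^{2N-1}(\mathbf 1_0-t_b\mathbf 1_b)\in\mathcal C.$$

We have $4\Phi_0+\Phi_N<8-9<0$. Each other residue class modulo $N$ contains exactly one nonzero entry of $\Phi$, and that entry is negative. Thus

$$\sum_{p\in\mathbb Z}4^p\Phi_{k-pN}<0\qquad(k\in\mathbb Z). \tag{15}$$

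*Superposition.* Write $\Phi=\phi(\tilde y)$, where $\tilde y$ has values in a space $E$ and support in an interval of length $T$. Choose an integer $J$ with $JN>T+m$, and identify $E$ with the first factor of $E^J$. Let $B(\xi_1,\dots,\xi_J)=(-\xi_J,\xi_1,\dots,\xi_{J-1})$. This map is orthogonal, and $B^J=-I$. Put

$$Y_k=\sum_{p\in\mathbb Z}2^pB^p\tilde y_{k-pN}.$$

In $\phi_k(Y)$, the cross terms between $p\ne p'$ vanish. Indeed, either the two vectors lie in different factors, or their indices differ by at least $JN-m>T$. Hence $\phi_k(Y)$ is the left side of (15). Also $Y_{k+JN}=-2^JY_k$. This is an expanding cycle with period $JN$ and $\lambda=2^{1/N}$.

*The case $\gcd S=\nu>1$.* Here (7) forces $y_k=0$ unless $\nu$ divides $k$. So the set $\mathcal R'=\{(r_\nu,r_{2\nu},\dots):\mathbf r\in\mathcal R\}$ is not stable. By the first case it has an expanding cycle $(\mathbf r'_k,Y'_k)$. Put $Y_k=Y'_{\lfloor k/\nu\rfloor}$, and let $\mathbf r_k\in\mathcal R$ correspond to $\mathbf r'_{\lfloor k/\nu\rfloor}$. This is an expanding cycle for $\mathcal R$. ∎

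**Lemma 3.** *Suppose that $\mathcal R$ has an expanding cycle, and let $\delta,\rho\in(0,1)$. Then there are a dimension $n$, a function $f\in C^2(\mathbb R^n)$ with bounded Hessian and bounded level sets, and a run of Algorithm 1 with $\inf_k\|g_k\|>0$. The run uses periodic coefficients $\mathbf r_k\in\mathcal R$, has $q_{k,j}=0$, and finds its steps by Armijo backtracking.*

**Proof.** We construct first the directions and gradients, then the iterates, and finally $f$.

*Step 1: directions and gradients.* Replacing $N$ by an odd multiple, assume $N\ge m+2$. Put $Z_k=\sum_jr_{k,j}Y_{k-j}$. The sequence $Y$ is determined by $Y_0,\dots,Y_{N-1}$, and the inequalities in (14) are $N$ open conditions on these vectors. Each expression $Y_{k+1}^T(Y_k-Z_k)$ is a nonzero polynomial in them, because $k+1,k,\dots,k-m$ are distinct modulo $N$. After a small perturbation, none of these expressions vanishes.

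Enlarge the space by $N$ new orthonormal coordinate vectors $e_0,\dots,e_{N-1}$, and set $e_{k+N}=-e_k$. The enlarged space is our $\mathbb R^n$. Let $a_k=\sqrt{-\phi_k(Y)}$, so that $a_{k+N}=\lambda^Na_k$. Define

$$U_k=\lambda^{-k}(Y_k+a_ke_k),\qquad G_k=-\frac1{2a_k}\Big(Y_k-Z_k+a_ke_k-\sum_jr_{k,j}a_{k-j}e_{k-j}\Big).$$

Both sequences change sign when $k$ increases by $N$. Moreover,

$$e_k^TG_k=-\tfrac12,\qquad G_k^TU_k=0,\qquad G_k^TU_{k+1}\ne0. \tag{16}$$

The run will start at a large index $k_0$ and can be renumbered afterwards. Constants in $O(\cdot)$ do not depend on $k_0$. For $k\ge k_0$ put

$$u_k=Y_k+(a_k+b_k)e_k,\qquad z_k=\sum_{j=1}^{\min\{m,k-k_0\}}r_{k,j}u_{k-j}.$$

The number $u_k^T(u_k-z_k)$ equals $(a_k+b_k)^2$ plus a term independent of all the $b_i$. For $k<k_0+m$, choose $b_k\in[1,2]$ so that this number is nonzero. For $k\ge k_0+m$, take $b_k=1$; the number is then $2a_k+1$.

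Define $g_k$ by (6). Every $g_k$ is nonzero, and (5) holds. For $k\ge k_0+m$ we have $u_k-z_k=-2a_kG_k+O(1)$, so

$$g_k=G_k+O(\lambda^{-k}). \tag{17}$$

Together with (16), this gives $\inf_k\|g_k\|>0$.

*Step 2: iterates.* We claim that there are $\mu\in(1/\lambda,1)$ and an $N$-periodic real sequence $t_k$ such that

$$\sum_{i\ge1}\mu^i\,t_{k+i}\,G_k^TU_{k+i}=-1\qquad\text{for all }k. \tag{18}$$

These are $N$ linear equations in $N$ unknowns. Their matrix, divided by $\mu$, is analytic for $|\mu|<1$. At $\mu=0$ it is a cyclic permutation matrix with the nonzero weights $G_k^TU_{k+1}$. Its determinant therefore has only isolated zeros, which proves the claim.

Let $X_k=-\frac12\sum_{i=0}^{N-1}U_{k+i}$. This sequence has period $2N$, and $X_{k+1}-X_k=U_k$. For $k\geq k_0$ put

$$\ell_k=1+\mu^kt_k,\qquad s_k=\ell_k\lambda^{-k}u_k,\qquad x_k=X_k-\sum_{i\ge k}(s_i-U_i).$$

Since $s_i-U_i=\mu^it_iU_i+O(\lambda^{-i})$, the series converges, and $x_{k+1}=x_k+s_k$. By (16) and (18),

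$$x_k-X_k=O(\mu^k),\qquad G_k^T(x_k-X_k)=\mu^k+O(\lambda^{-k}). \tag{19}$$

Consider the linear functionals $\pi_k(x)=\lambda^ke_k^Tx/a_k$, which have period $2N$ in $k$. We have $\pi_k(U_k)=1$. Also $\pi_k(X_i)=-\frac12$ if $k-i$ is congruent to one of $0,\dots,N-1$ modulo $2N$, and $\pi_k(X_i)=\frac12$ otherwise. In particular, $X_0,\dots,X_{2N-1}$ are distinct.

Fix $\eta>0$ so small that the $2N$ balls $B(X_i,2\eta)$ are disjoint and every $\pi_k$ is less than $1/(2\rho)$ on all of them. We have $\pi_k(x_k)=-\frac12+O(\mu^k)$ and $\pi_k(s_k)=1+O(\mu^k)$. So, for large $k_0$,

$$x_k+ts_k\notin\bigcup_iB(X_i,2\eta)\qquad(k\ge k_0,\ t\ge1/\rho). \tag{20}$$

*Step 3: the objective function.* Choose a smooth function $F$ that equals $G_i^T(x-X_i)$ on each $B(X_i,\eta)$ and equals $1+\|x\|^2$ outside the balls $B(X_i,2\eta)$. By (19) and $\lambda\mu>1$, we can fix $k_0$ so large that (20) holds and, for all $k\ge k_0$, we have $x_k\in B(X_k,\eta/2)$, $F(x_k)<1$, $\ell_k>0$ and

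$$F(x_k)-F(x_{k+1})\ge\tfrac12(1-\mu)\mu^k\ge\ell_k\lambda^{-k}. \tag{21}$$

Since $F$ is Lipschitz on bounded sets, (21) shows that $\|x_k-x_i\|$ is at least a fixed positive multiple of $\mu^k$ for all $i>k$. Hence, for small $c>0$, the balls $B(x_k,c\mu^k)$ are pairwise disjoint, and each lies in $B(X_k,\eta)$. Let $\chi$ be smooth, supported in the open unit ball, and equal to $1$ near $0$. Define

$$f(x)=F(x)+\sum_{k\ge k_0}\chi\Big(\frac{x-x_k}{c\mu^k}\Big)\,(g_k-G_k)^T(x-x_k).$$

By (17), the $k$th term has $C^2$ norm $O((\lambda\mu)^{-k})$ for $k\ge k_0+m$. So $f$ is $C^2$, with bounded Hessian and bounded level sets. Moreover, $f(x_k)=F(x_k)$ and $\nabla f(x_k)=g_k$.

Put $d_k=\|g_k\|^2u_k$ and $\alpha_k=\ell_k\lambda^{-k}/\|g_k\|^2$. Then $s_k=\alpha_kd_k$, so we have a run of Algorithm 1. Inequality (21) implies (8). By (20), every step $\alpha\ge\alpha_k/\rho$ gives $f(x_k+\alpha d_k)\ge1>f(x_k)$ and is rejected.

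The steps $\alpha_k$ are bounded. Multiplying $f$ by a large constant multiplies $g_k$ and $d_k$ by that constant, and the same iterates result if $\alpha_k$ is divided by it. We may thus assume $\alpha_k\le1$ for all $k$. Let $\bar\alpha_k$ be the number of the form $\alpha_k\rho^{-i}$, $i\geq0$, that lies in $(\rho,1]$. Backtracking from $\bar\alpha_k$ returns exactly $\alpha_k$. ∎

We can now state the main result.

**Theorem 1.** *Let $\mathcal R\subset\mathbb R^m$ be nonempty.*

*(a) If $\mathcal R$ is stable, then every infinite run of Algorithm 1 under Assumptions 1 and 2 satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*(b) If $\mathcal R$ is not stable, then for all $\delta,\rho\in(0,1)$ there is, in some dimension, a run satisfying Assumptions 1 and 2 with $\inf_k\|g_k\|>0$. In this run $f$ is $C^2$ with bounded Hessian and bounded level sets, $q_{k,j}=0$, and the steps come from Armijo backtracking as in Remark 2.*

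**Proof.** (a) Otherwise there is $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$. Since $f$ is bounded below, Lemma 1 gives a constant $H$ with $\|u_k\|\le H$ for all $k$. By (8) and (9),

$$\Delta_k\ge\delta c_k\min\{\|g_k\|^2,\|u_k\|^{-2}\}\ge\delta c_k\min\{\varepsilon^2,H^{-2}\}.$$

This contradicts $\sum_k\Delta_k<\infty$ and $\sum_kc_k=\infty$.

(b) Combine Lemma 2, Lemma 3 and Remark 2. ∎

## 4 Remarks on Explicit Ranges and Earlier Methods

We first decide stability for some basic ranges.

**Theorem 2.**

*(i) Let $\bar{\mathbf r}\in\mathbb R^m$ and $b_1,\dots,b_m\ge0$ satisfy $\sum_j(\bar r_j\cos j\omega+b_j)\le1$ for all real $\omega$. Then the box $\{\mathbf r:|r_j-\bar r_j|\le b_j,\ 1\le j\le m\}$ is stable.*

*(ii) Every element $\mathbf r$ of a stable set satisfies*

$$\sum_{j=1}^mr_j\cos j\omega\le1\qquad\text{for all real }\omega. \tag{22}$$

*(iii) If $\mathcal R$ is stable, then so is the convex hull of $\mathcal R\cup\{0\}$.*

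*In particular, the set $\{\mathbf r\}$ and the segment $\{\tau\mathbf r:0\le\tau\le1\}$ are stable if and only if (22) holds. The box $\{\mathbf r:|r_j|\le b_j\}$ is stable if and only if $\sum_jb_j\le1$.*

**Proof.** (i) Put $T(\omega)=1-\sum_jb_j-\sum_j\bar r_j\cos j\omega\ge0$, and let $y$ satisfy (7).

If $T\equiv0$, then $\bar{\mathbf r}=0$ and $\sum_jb_j=1$. In this case (7) gives $\|y_k\|\le\sum_jb_j\|y_{k-j}\|$ for $1\le k\le K$, so $M=1$ works.

Otherwise we use the Fejér–Riesz theorem: a nonzero, nonnegative cosine polynomial can be written as $|\sum_{l=0}^ph_le^{\mathrm il\omega}|^2$ with real $h_l$ and $h_p\ne0$. Apply this to $T$, and set $y_k=0$ for $k>K$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\begin{aligned}
\|y_0\|^2\ge\sum_{k=0}^K\phi_k(y)&\ge\Big(1-\sum_jb_j\Big)\sum_k\|y_k\|^2-\sum_j\bar r_j\sum_ky_k^Ty_{k-j}\\
&=\frac1{2\pi}\int_0^{2\pi}T(\omega)\Big\|\sum_ky_ke^{\mathrm ik\omega}\Big\|^2d\omega\\
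&=\sum_k\Big\|\sum_{l=0}^ph_ly_{k-l}\Big\|^2\ \ge\ h_p^2\|y_K\|^2.
\end{aligned}$$

The last step keeps only the term $k=K+p$. So $M=1/|h_p|$ works.

(ii) Suppose that (22) fails. By continuity, there are $\lambda>1$ and $\omega=\pi p/N$, with $p$ odd and $N$ a positive integer, such that $\sum_jr_j\lambda^{-j}\cos j\omega>1$. Take $\mathbf r_k=\mathbf r$ and $Y_k=\lambda^k(\cos k\omega,\sin k\omega)$. Then $Y_{k+N}=-\lambda^NY_k$, and

$$\phi_k(Y)=\lambda^{2k}\Big(1-\sum_jr_j\lambda^{-j}\cos j\omega\Big)<0.$$

This is an expanding cycle. Lemma 3 now gives a run that contradicts Theorem 1(a).

(iii) The quantity $\phi_k(y)$ is affine in $\mathbf r_k$. If it is nonpositive at a convex combination of points of $\mathcal R\cup\{0\}$, then it is nonpositive at one of those points. If that point is $0$, then $y_k=0$, and any point of $\mathcal R$ will do. Thus a sequence satisfying (7) for the convex hull also satisfies (7) for $\mathcal R$.

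The final assertions follow from (i)–(iii). For the necessity of $\sum_jb_j\le1$, take $\mathbf r=(b_1,\dots,b_m)$ and $\omega=0$ in (22). ∎

**Remark 3.** For $m=1$, the stable sets are exactly the nonempty subsets of $[-1,1]$. Taking $\mathcal R=[-1,1]$ and $Q=0$ in Theorem 1(a) gives the theorem of Hu and Wan [8]. Here we read their step assumption as their proof uses it: the step taken satisfies (8), and it is at least a fixed positive multiple of a backtracking step. The level set need not be bounded. By the bound on $\hat\alpha$ in Remark 2, the theorem also covers formula steps $\alpha_k=c_k\|g_k\|^2/\|d_k\|^2$ with $\sup c_k<2/L$ and $\sum c_k=\infty$. These include the methods without line search reviewed in Section 4 of [8].

**Remark 4.** For $m\ge2$, condition (22) is much weaker than $\sum_j|r_j|\le1$. The vector $(\sqrt2,-\frac12)$ satisfies it, since

$$1-\sqrt2\cos\omega+\tfrac12\cos2\omega=\big(\cos\omega-1/\sqrt2\big)^2.$$

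So does $r_j=-2\big(1-\frac j{m+1}\big)$, because $1-\sum_jr_j\cos j\omega$ is then the Fejér kernel. For this vector $\sum_j|r_j|=m$.

We turn to the line search of Zhang, Zhou and Li [7]. A vector $\mathbf r$ satisfies the *root condition* if all roots of $\zeta^m-r_1\zeta^{m-1}-\dots-r_m$ lie in the closed unit disc and those of modulus one are simple.

**Theorem 3.** *Let $\mathbf r_k=\mathbf r$ for all $k$, and let the steps be found by backtracking on (10) with $\gamma>0$.*

*(a) If the root condition holds, then (2) holds for every infinite run with bounded $q_{k,j}$ on a function satisfying Assumption 1.*

*(b) If the root condition fails, there is a smooth function on $\mathbb R^3$ satisfying Assumption 1 and a run with $q_{k,j}=0$, $\bar\alpha_k=1$ and $\inf_k\|g_k\|>0$.*

**Proof.** (a) Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Relations (11)–(13) remain valid, with $\max_j|r_j|$ in place of $M$. By (10), $\sum_k\|s_k\|^2<\infty$, and hence $\sum_k\sigma_k^2<\infty$.

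Let $A$ be the $m\times m$ matrix with first column $\mathbf r$, ones on the superdiagonal, and zeros elsewhere. It is a companion matrix, so its powers are bounded by the root condition. Let $V_k=[v_k,\dots,v_{k-m+1}]$, with $v_i=0$ for $i<0$, and let $W_k=P_kV_k$. Then $W_0=0$, and (11) gives

$$W_k=P_kW_{k-1}A+E_k,\qquad E_k=P_k(I-P_{k-1})V_{k-1}A+[p_k,0,\dots,0].$$

Since $P_kg_k=0$ and $g_{k-j}^Tv_{k-j}=0$, the Lipschitz condition yields

$$\|P_k(I-P_{k-1})\|\le L\sigma_k/\varepsilon,\qquad \|(I-P_{k-1})v_{k-j}\|\le L\sigma_k\|v_{k-j}\|/\varepsilon\quad(1\le j\le m).$$

Put $H_k=\max_{i\le k}\|u_i\|$. Because $I-P_{k-1}$ is idempotent, these bounds and (12) give $\|E_k\|\le C_1(\sigma_k^2H_{k-1}+\sigma_k)$ for a constant $C_1$. By (13), $\sigma_k\le\delta^{-1}H_{k-1}\sum_{j=1}^m\Delta_{k-j}$.

Now $W_k=\sum_{i=1}^kP_k\cdots P_{i+1}E_iA^{k-i}$, and $v_k$ is the first column of $W_k$. Therefore

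$$H_k\le\varepsilon^{-1}+\sum_{i=1}^k\eta_iH_{i-1}$$

for a summable sequence $\eta_i\ge0$. Thus $H_k\le\varepsilon^{-1}\prod_i(1+\eta_i)<\infty$. The proof of Theorem 1(a) now gives a contradiction.

(b) Deleting trailing zeros of $\mathbf r$ removes only zero roots, so assume $r_m\ne0$. If there is a root with $|\zeta|>1$, put $y_k=\zeta^k$. Otherwise there is a multiple root with $|\zeta|=1$, and we put $y_k=k\zeta^k$. In both cases $y_k=\sum_jr_jy_{k-j}$ for $k\ge m$.

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and put $G=(0,1)$ and $u_k=(y_k,-1)$. Let $z_k$ be as in Remark 1. Perturb $u_0,\dots,u_{m-1}$ slightly, keeping their last coordinates negative, so that $u_k^T(u_k-z_k)\ne0$ for all $k<2m$. This is possible because each expression is a nonzero polynomial in the perturbed vectors. It contains $\|u_k\|^2$ if $k<m$, and $-r_mu_k^Tu_{k-m}$ if $m\le k<2m$.

For $k<2m$, define $g_k$ by (6) and set $\alpha_k=1$. For $k\ge2m$, set $g_k=G$, and let $\alpha_k$ be the largest of $1,\rho,\rho^2,\dots$ not exceeding $(1-\delta)/(\gamma\|u_k\|^2)$. By Remark 1, (5) holds for all $k$.

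Put $d_k=\|g_k\|^2u_k$, $x_0=0$ and $x_{k+1}=x_k+\alpha_kd_k$. The numbers $\tau_k=G^Tx_k$ decrease strictly. They have a finite limit $\tau_\infty$, because $\tau_k-\tau_{k+1}=\alpha_k=O(k^{-2})$ for $k\geq 2m$.

Choose a smooth function $h$, bounded below and with bounded second derivative, such that $h(t)\ge t$ for all $t$ and $h(t)=t$ for $t\ge\tau_\infty$. Let

$$f(x)=h(G^Tx)+\sum_{k<2m}\psi_k(x).$$

Here the $\psi_k\ge0$ are smooth functions with small disjoint compact supports around the points $x_k$, contained in $\{x:G^Tx>\tau_{2m}\}$, and with $\nabla\psi_k(x_k)=g_k-G$. The positive values $\psi_k(x_k)$ can be prescribed freely. Choose them in the order $k=2m-1,\dots,0$, each so large that (10) holds with $\alpha=1$.

Then $f$ satisfies Assumption 1, and $\nabla f(x_k)=g_k$ for all $k$. For $k\ge2m$ we have $f(x_k+\alpha d_k)\ge f(x_k)-\alpha$, with equality at $\alpha=\alpha_k$. So (10) accepts $\alpha_k$ and rejects every $\alpha>(1-\delta)/(\gamma\|u_k\|^2)$. Backtracking from $1$ therefore produces this run, and $\|g_k\|=1$ for $k\ge2m$. ∎

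**Remark 5.** In [8], the test (10) is regarded as a form of the Armijo test. With memory, the two lead to different convergence theories. The vector $\mathbf r=(\frac32,-\frac12)$ has roots $1$ and $\frac12$, so Theorem 3(a) applies whenever $\gamma>0$. However, the left side of (22) equals $17/16$ when $\cos\omega=3/4$. By Theorems 1 and 2, the same directions can fail under Armijo backtracking.

## 5 Final Remarks

We have extended the convergence theorem of [8] to linear direction functions with any fixed memory length, and replaced its sufficient condition by a necessary and sufficient one. For a single coefficient vector, the criterion is the cosine inequality (22) under the Armijo test and the root condition under the test of [7].

The necessity statements concern the worst case over the stated class of functions and runs. In Theorem 1(b) the dimension depends on $\mathcal R$ and the first trial steps vary in $[\rho,1]$. In Theorem 3(b) the level sets are unbounded. A formula that adapts its coefficients to the iterates may still converge while leaving every stable range. Whether the new coefficient choices improve numerical performance has not been examined here.
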